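# Optimal Inverse Inequalities for Isogeometric Analysis: Spectral Outliers as the Price of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the constant in the inverse inequality of a discretization space can be, given its approximation properties. Suppose that the $L_2$-approximation error is at most $\ell_1\cdots\ell_r|u|_{H^r}$ for $r=1,\dots,R$, where the lengths $\ell_1\le\dots\le\ell_R$ have a sufficiently small sum, and let $T=\sum_r1/\ell_r$. On the unit interval, the best possible constant is of exact order $T$. If $T\ell_1\to\infty$ and $\sum_r\ell_r\to0$, the best possible value of the $j$th largest discrete frequency is asymptotic to $4T/(\pi^2(2\lceil j/2\rceil-1))$. In particular, spectral outliers occur in every space which is as accurate as the splines of high degree and maximum smoothness.

On any bounded Lipschitz domain, error bounds $C_rh^r|u|_{H^r}$ up to arbitrary order are compatible, for sufficiently small $h$, with an inverse inequality independent of that order if and only if $(C_r)$ satisfies the Denjoy–Carleman non-quasianalyticity condition. For a single patch with a sufficiently fine uniform grid, we construct explicit spline subspaces of full approximation order with a degree-robust inverse inequality. For these, multigrid with a plain mass smoother is a robust preconditioner.

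## 1 Introduction

Isogeometric Analysis (IgA) [11] discretizes partial differential equations with splines. For splines of degree $p$ and maximum smoothness on a grid of size $h$, the $L_2$-approximation error on an interval is at most $(h/\pi)^r|u|_{H^r}$ for all $r\le p+1$ [16]. The inverse inequality, on the other hand, deteriorates with $p$, because a few discrete frequencies lie far above the others. These *outliers* [5] restrict the time step of explicit methods and complicate the design of robust solvers.

Takacs and Takacs [18] showed that the subspace $S_0$ of splines whose odd derivatives vanish at the boundary satisfies a degree-robust inverse inequality. Hofreither and Takacs [9] built a robust multigrid method on a stable splitting of the spline space into $S_0$ and a complement of dimension at most $p$. Spaces of this type are optimal for certain $n$-width problems [6] and give outlier-free discretizations of the Laplace eigenvalue problem on boxes [8, 14].

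These subspaces lose the approximation order for functions which violate the additional boundary conditions. In [14], it is recovered by a correction computed from the problem data. Reparametrization [5] and knot smoothing [4] reduce the outliers, but have been reported to harm the low modes; see the discussion in [14]. For multi-patch and trimmed geometries, deflation is used in [19]. Stabilizations of cut elements which rely on polynomial continuation involve constants exponential in $p$ [3]. This leaves open how much accuracy must be given up, in any space whatsoever, in order to remove the outliers.

In the present work, we answer this question. If the error constant of order $r$ is $\ell_1\cdots\ell_r$ with nondecreasing $\ell_r$, the decisive quantity is $T=\sum_r1/\ell_r$.

* **Lower bounds.** On the unit interval, with $\sum_r\ell_r$ small, every space of this accuracy has a frequency of at least $cT$. It has at least $cT/\lambda-1$ frequencies above any $\lambda\ge1/\ell_1$. The bound for the largest frequency carries over to Lipschitz domains in the limit of fine meshes.
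* **Matching construction.** On any bounded Lipschitz domain, with $\sum_r\ell_r$ small, every conforming space has a subspace with frequencies $O(T)$ and an additional error of the prescribed size. This includes multi-patch and trimmed spline spaces.
* **Threshold.** Error bounds $C_rh^r|u|_{H^r}$ are compatible with a degree-robust inverse inequality on fine meshes exactly when $\sum_r\sup_{k\ge r}C_k^{-1/k}<\infty$. Thus $C_r=(r!)^{1+\gamma}$ is possible for every $\gamma>0$, and $C_r=c^rr!$ is not.
* **Exact constants.** On the unit interval, for $p\to\infty$ and $ph\to0$, the accuracy of splines forces outliers of size at least $(1-o(1))\frac{4p}{\pi h}\cdot(1,1,\frac13,\frac13,\frac15,\dots)$. Subspaces of the spline space come arbitrarily close to these values while losing only a constant factor in accuracy.

The lower bounds concern spaces without essential boundary conditions. To our knowledge, no bounds of this kind for arbitrary spaces were known. Related in spirit are the trade-off between accuracy and time step in mapped spectral methods [12], the impossibility theorem for equispaced samples [15], and the Landau–Kolmogorov inequalities on a half-line [13].

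Our tools are classical. The lower bounds rest on the logarithmic integral behind Bode's sensitivity theorem [1] and the Denjoy–Carleman theorem. The construction is modeled on the iterated averages which produce non-quasianalytic test functions [10, Section 1.3]. The exact constants come from the functional model of the Volterra operator [17].

Section 2 fixes the notation. Sections 3 and 4 contain the lower bounds and the construction, and Section 5 the exact constants. In Section 6, we modify the splitting from [9] to obtain explicit spaces of full order together with a robust multigrid preconditioner.

## 2 Preliminaries

### 2.1 Spline spaces

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the scalar product and norm of $L_2(\Omega)$, and $|u|_r$ for the $L_2$-norm of the full tensor of $r$th derivatives. This seminorm is invariant under rotations, and $\|\partial_e^ru\|_0\le|u|_r$ for unit vectors $e$. For $h>0$, we set
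$$\|u\|_h^2:=\|u\|_0^2+h^2|u|_1^2,$$
and we denote distances in $\|\cdot\|_0$ and $\|\cdot\|_h$ by $\operatorname{dist}_0$ and $\operatorname{dist}_h$.

On $(0,1)$, let $S$ be the space of $C^{p-1}$ splines of degree $p\ge1$ on the uniform grid of size $h=1/m$. Let $S_0\subset S$ consist of the splines whose odd derivatives of order less than $p$ vanish at $0$ and $1$. These are the restrictions of the even $2$-periodic splines, and $\dim S-\dim S_0\le p$. Let $\Pi$ and $\Pi_0$ be the projectors onto $S$ and $S_0$ which preserve the mean value and minimize the error in $|\cdot|_1$.

**Theorem 1** (known results).

(a) ([18], [9, Theorems 2 and 3]) *For $v\in S_0$ and $u\in H^1(0,1)$,*
$$|v|_1\le2\sqrt3\,h^{-1}\|v\|_0,\qquad\|u-\Pi_0u\|_0\le\sqrt2\,h|u|_1.$$

(b) ([16, Theorem 3 and Remark 1]) *For $1\le r\le p+1$ and $u\in H^r(0,1)$,*
$$\|u-\Pi u\|_0\le(h/\pi)^r|u|_r,\qquad|u-\Pi u|_1\le(h/\pi)^{r-1}|u|_r.$$

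(c) ([16, Theorem 4], applied to the even periodic extension) *If $r=2$ and $u'(0)=u'(1)=0$, then* (b) *also holds for $\Pi_0$.*

### 2.2 Discrete frequencies and accuracy profiles

The *frequencies* $\omega_1(V)\ge\omega_2(V)\ge\dots\ge0$ of a finite-dimensional space $V\subset H^1(\Omega)$ are defined by the eigenvalue problem
$$(\nabla v,\nabla w)=\omega^2(v,w)\qquad\forall w\in V.$$
We set $\omega_j(V):=0$ for $j>\dim V$. Thus $\omega_1(V)$ is the best constant in the inverse inequality, and $2/\omega_1(V)$ is the critical time step of the central difference scheme. Let $N_V(\lambda)$ be the number of frequencies larger than $\lambda$.

A *profile* is a finite sequence $0<\ell_1\le\dots\le\ell_R$. We set
$$\varepsilon_0:=1,\qquad\varepsilon_r:=\ell_1\cdots\ell_r,\qquad T:=\sum_{r=1}^R\frac1{\ell_r},\qquad W:=\sum_{r=1}^R\ell_r.$$
A space $V$ *has this profile with constant $C_0\ge1$* if
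$$\operatorname{dist}_0(u,V)\le C_0\,\varepsilon_r|u|_r\qquad\forall u\in H^r(\Omega),\quad r=1,\dots,R.\tag{1}$$
For example, $S$ has the profile $\ell_r=h/\pi$, $R=p+1$, for which $T=\pi(p+1)/h$.

We call $r\in\{1,\dots,R\}$ a *corner* if $r=R$ or $\ell_r<\ell_{r+1}$. All our lower bounds use (1) only at the corners. For the profile of $S$, this is the single estimate of order $p+1$.

## 3 Lower bounds for the outliers

### 3.1 A Hardy space estimate

The Laplace transform $\hat k(z)=\int_0^\infty k(x)e^{-zx}dx$ maps $L_2(0,\infty)$ onto the Hardy space $\mathcal H^2$ of the right half-plane. For $z=\sigma+iy$ with $\sigma>0$, let
$$d\mu_z(\xi):=\frac{\sigma\,d\xi}{\pi(\sigma^2+(\xi-y)^2)}.$$
Every $\hat k\in\mathcal H^2$ satisfies $\log|\hat k(z)|\le\int\log|\hat k(i\xi)|\,d\mu_z(\xi)$, see [7, Chapter II]. For $b>1$, we define
$$\psi_b(\xi):=\sum_{r=1}^R\log^+\frac1{b\ell_r|\xi|},\qquad\Psi_b(z):=\int\psi_b\,d\mu_z.$$
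Note that $\int_{\mathbb R}\psi_b=2T/b$.

**Lemma 2.** *Let $k\in L_2(0,\infty)$ be real, and assume $|\int_0^\infty ku|\le\varepsilon_r\|u^{(r)}\|_{L_2(\mathbb R)}$ for all $u\in C_c^\infty(\mathbb R)$ whenever $r=0$ or $r$ is a corner. Then*
$$\frac1{2\pi}\int_{\mathbb R}|\hat k(\sigma+iy)|^2e^{2\Psi_b(\sigma+iy)}dy\le\frac1{1-b^{-2}}\qquad\forall\sigma>0.$$

*Proof.* By Plancherel's theorem and duality, $\int|\hat k(i\xi)|^2|\xi|^{-2r}d\xi\le2\pi\varepsilon_r^2$ for the indices $r$ in question.

For $\xi\ne0$, let $r$ be the number of indices $s$ with $b\ell_s|\xi|<1$. Then $r$ is zero or a corner, and $e^{\psi_b(\xi)}=(b^r\varepsilon_r|\xi|^r)^{-1}$. Hence $w(\xi):=|\hat k(i\xi)|^2e^{2\psi_b(\xi)}$ satisfies $\int w\le2\pi\sum_{r\ge0}b^{-2r}$.

The above inequality for $\log|\hat k|$ and Jensen's inequality give
$$|\hat k(z)|^2e^{2\Psi_b(z)}\le\exp\int\log w\,d\mu_z\le\int w\,d\mu_z.$$
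Integration over $y$ finishes the proof. ∎

### 3.2 Lower bounds in one dimension

We formulate the main step for operators, so that it can also be applied to limits of projectors.

**Lemma 3.** *Let $0<L\le\infty$, and let $G$ be a self-adjoint operator on $L_2(0,L)$ with $0\le G\le I$. Assume that $\|u-Gu\|_0\le C_0\varepsilon_r|u|_r$ for all corners $r$ and all restrictions $u$ of functions in $C_c^\infty(\mathbb R)$. Assume further that $|Gg|_1\le\lambda\|g\|_0$ for all $g$ in a subspace of codimension at most $j$, where $\lambda>0$ and $j+1\le\lambda L$. Then*
$$\sum_{r=1}^R\log\Big(1+\frac1{\lambda\ell_r}\Big)\le C(j+1).$$
*In particular, $T\le e^C\lambda$ if $j=0$. The constant $C$ depends only on $C_0$.*

*Proof.* Divide $(0,(j+1)/\lambda)$ into $j+1$ cells of length $1/\lambda$. For each cell, take the Haar function which is $1$ on its left half and $-1$ on its right half. The span of these functions contains a $g$ with $\|g\|_0=1$ and $|Gg|_1\le\lambda$. Since $g$ has mean zero on each cell, Poincaré's inequality gives $(g,Gg)\le1/\pi$.

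Let $k:=g-Gg$, extended by zero. Then $\|k\|_0\le1$ and $(k,g)\ge2/3$. As $(k,u)=(g,u-Gu)$, Lemma 2 applies to $k/C_0$.

Let $\sigma:=\lambda/(j+1)$ and $\tilde g:=e^{\sigma x}g$, and let $\Gamma$ be the Fourier transform of $\tilde g$. Then $\|\tilde g\|_0\le e$ and
$$\frac23\le(k,g)=\frac1{2\pi}\int\hat k(\sigma+iy)\overline{\Gamma(y)}\,dy.\tag{2}$$

Since $g$ is piecewise constant on intervals of length $1/(2\lambda)$, we have $\|g(\cdot+t)-g\|_{L_2(\mathbb R)}^2\le8\lambda|t|$. On the union of the cells, $e^{\sigma x}$ is bounded by $e$ and its derivative by $e\lambda$. So the same estimate holds for $\tilde g$ with another absolute constant. Averaging it over $0<t<2/(A_0\lambda)$ and using Plancherel's theorem, we find
$$\int_{|y|>A_0\lambda}|\Gamma|^2\le C'/A_0$$
with an absolute constant $C'$. We fix $A_0\ge1$ so large that the range $|y|>A_0\lambda$ contributes at most $1/3$ to (2).

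On the remaining range, the Cauchy–Schwarz inequality and Lemma 2 with $b=2$ yield
$$\tfrac13\le e\,C_0\sqrt{4/3}\,\exp\Big(-\min_{|y|\le A_0\lambda}\Psi_2(\sigma+iy)\Big).$$
Thus $\Psi_2(z)\le\log(10C_0)$ for some $z=\sigma+iy$ with $|y|\le A_0\lambda$. For this $z$, the density of $\mu_z$ is at least
$$\frac1{3\pi A_0^2(j+1)}\cdot\frac\lambda{\lambda^2+\xi^2}.$$
Moreover, $\arctan t\ge t/(1+t)$ gives
$$\int_{\mathbb R}\log^+\frac1{2\ell_r|\xi|}\,\frac{\lambda\,d\xi}{\lambda^2+\xi^2}=2\int_0^{1/(2\lambda\ell_r)}\frac{\arctan t}t\,dt\ge\log\Big(1+\frac1{\lambda\ell_r}\Big).$$
Summing over $r$ proves the first claim. The second follows from $1+T/\lambda\le\prod_r(1+1/(\lambda\ell_r))$. ∎

**Theorem 4.** *Let a finite-dimensional space $V\subset H^1(0,1)$ have a profile with $W\le1$ and constant $C_0$. Then, with $c>0$ depending only on $C_0$,*
$$1+\omega_1(V)\ge cT\qquad\text{and}\qquad1+N_V(\lambda)\ge c\,T/\lambda\quad\forall\lambda\ge1/\ell_1.$$

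*Proof.* Let $G$ be the $L_2$-projector onto $V$ and $j:=N_V(\lambda)$. Then $|Gg|_1\le\lambda\|g\|_0$ whenever $g$ is orthogonal to the first $j$ eigenfunctions. The first claim is Lemma 3 with $\lambda=1+\omega_1(V)$.

Now let $\lambda\ge1/\ell_1$. If $j+1\le\lambda$, we use Lemma 3 and $\log(1+t)\ge t/2$ on $[0,1]$. Otherwise $j+1>\lambda\ge T/\lambda$, because $R\ell_1\le W\le1$ implies $T\le R/\ell_1\le\ell_1^{-2}$. ∎

Consider any space with $\operatorname{dist}_0(u,V)\le C_0(h/\pi)^{p+1}|u|_{p+1}$, where $(p+1)h\le\pi$, and let $K\ge\pi$. By Theorem 4 and the min-max principle, a subspace on which $|v|_1\le Kh^{-1}\|v\|_0$ has codimension at least $cp/K-1$. A complement of dimension proportional to $p$, as in [9], is therefore needed in every space of this accuracy.

### 3.3 Lower bounds in arbitrary dimensions

**Theorem 5.** *Let $\Omega$ be a bounded Lipschitz domain, and fix $0<\eta_1\le\dots\le\eta_R$. If finite-dimensional spaces $V_h\subset H^1(\Omega)$ have the profiles $\ell_r=\eta_rh$ with constant $C_0$, then*
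$$\liminf_{h\to0}h\,\omega_1(V_h)\ge c\sum_{r=1}^R\frac1{\eta_r},$$
*where $c>0$ depends only on $C_0$.*

*Proof.* Let $\lambda$ be larger than the left-hand side, and choose $h_n\to0$ with $h_n\omega_1(V_{h_n})\le\lambda$. By Rademacher's theorem, $\partial\Omega$ has a tangent plane at some point. We take this point as the origin and the inner normal as the $x_1$-axis. The indicator functions of $\Omega_n:=\Omega/h_n$ converge almost everywhere to that of $\mathbb H:=\{x_1>0\}$, and each compact subset of $\mathbb H$ eventually lies in $\Omega_n$.

Let $P_n$ be the orthogonal projector in $L_2(\mathbb R^d)$ onto the rescaled space $V_{h_n}$, extended by zero. A subsequence converges in the weak operator topology. Let $G_\infty$ be the compression of the limit to $L_2(\mathbb H)$. Then $0\le G_\infty\le I$, and weak lower semicontinuity gives, with norms taken on $\mathbb H$,
$$|G_\infty g|_1\le\lambda\|g\|_0,\qquad\|u-G_\infty u\|_0\le C_0\,\eta_1\cdots\eta_r|u|_r$$
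for $g\in L_2(\mathbb H)$, $u\in C_c^\infty(\mathbb R^d)$ and all corners $r$. For $d=1$, we set $G:=G_\infty$.

For $d>1$, fix $\zeta\in C_c^\infty(\mathbb R^{d-1})$ with $L_2$-norm one and consider the isometries
$$(\iota_sf)(x):=s^{-(d-1)/2}f(x_1)\,\zeta(x'/s).$$
Their adjoints commute with $\partial_1$, and $|\iota_sf|_r\to|f|_r$ as $s\to\infty$ for smooth $f$ of bounded support. Let $G$ be a weak limit point of $\iota_s^*G_\infty\iota_s$ as $s\to\infty$.

In both cases, $G$ satisfies the assumptions of Lemma 3 with $L=\infty$, $j=0$ and the profile $(\eta_r)$. Hence $\sum_r1/\eta_r\le e^C\lambda$. ∎

## 4 Construction of optimal subspaces

### 4.1 One-sided filters

We call a real function $a\in W^{1,1}(0,\infty)$ with support in a bounded interval $[0,L_a]$ an *admissible kernel* if
$$\varphi(\xi):=1-\int_0^\infty a(t)e^{i\xi t}dt\qquad\text{satisfies}\qquad|\varphi(\xi)|\le\min\{1,|\xi|\}\quad\forall\xi\in\mathbb R.$$
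We set $\beta_a:=|a(0)|+\int|a'|$. An example is
$$a(t)=\tfrac34(1-t/4)_+^2,\qquad L_a=4,\qquad\beta_a=\tfrac32.\tag{3}$$
This $a$ is a probability density with mean one, so $|\varphi(\xi)|\le|\xi|$. With $s=4\xi$, we compute
$$1-\varphi(\xi)=\frac{6(s-\sin s)}{s^3}+i\,\frac{3s^2-6(1-\cos s)}{s^3},$$
and therefore
$$s^6(1-|\varphi(\xi)|^2)=3s^4-12s^3\sin s-36s^2\cos s+72s\sin s-72(1-\cos s).$$
The right-hand side equals $12\int_0^st^3(1-\cos t)\,dt\ge0$, so $|\varphi|\le1$.

Given a profile and an admissible kernel, let
$$\Phi(\xi):=\prod_{r=1}^R\varphi(\ell_r\xi).$$
For a unit vector $e$, let $D_e$ be the Fourier multiplier with symbol $i\xi(1-\Phi(\xi))$, where $\xi$ is the frequency in direction $e$. Functions on $\Omega$ are extended by zero before $D_e$ is applied. The operator $D_e$ is a bounded substitute for $\partial_e$.

**Lemma 6.** *Let $E\subset\Omega$ be measurable with $E+[0,L_aW]e\subset\Omega$. Then, for $u\in L_2(\Omega)$ and $u\in H^r(\Omega)$, respectively,*
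$$\|D_eu\|_{L_2(E)}\le\beta_aT\|u\|_0,\qquad\|\partial_eu-D_eu\|_{L_2(E)}\le\varepsilon_{r-1}|u|_r\quad(1\le r\le R+1).$$

*Proof.* Since $\varphi(0)=0$, we have $\int a=1$, and integration by parts gives
$$i\xi(1-\varphi(\xi))=-a(0)-\int_0^\infty a'(t)e^{i\xi t}dt,\qquad\frac{\varphi(\xi)}{i\xi}=-\int_0^\infty\Big(\int_t^\infty a\Big)e^{i\xi t}dt.\tag{4}$$
Furthermore,
$$1-\Phi(\xi)=\sum_r(1-\varphi(\ell_r\xi))\prod_{s<r}\varphi(\ell_s\xi).$$
Hence the symbols $i\xi(1-\Phi(\xi))$ and $\Phi(\xi)/(i\xi)^{r-1}$ are bounded by $\beta_aT$ and $\varepsilon_{r-1}$, respectively. Both belong to operators of the form $u\mapsto\int u(\cdot+te)\,d\mu(t)$ with finite measures $\mu$ on $[0,L_aW]$. On $E$, these operators use only values from $\Omega$.

The first operator is $D_e$. The second maps $\partial_e^ru$ to $\partial_eu-D_eu$ on $E$, as one sees by extending $u$ to $H^r(\mathbb R^d)$. Applying Plancherel's theorem to the extensions of $u$ and $\partial_e^ru$ by zero proves both estimates. ∎

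### 4.2 Removing the outliers from an arbitrary space

Let $(E_i,e_i)$, $i=1,\dots,n$, be pairs as in Lemma 6 such that
$$|v|_1^2\le c_1^2\sum_i\|\partial_{e_i}v\|_{L_2(E_i)}^2\qquad\forall v\in H^1(\Omega),\tag{5}$$
and define the quadratic form
$$q(v):=\sum_i\|\partial_{e_i}v-D_{e_i}v\|_{L_2(E_i)}^2.$$

**Lemma 7.** *Let $X\subset H^1(\Omega)$ be a closed subspace, $h>0$ and $0<\delta\le1/(2c_1)$. There is a finite-dimensional subspace $V\subset X$ such that all $v\in V$ satisfy*
$$q(v)^{1/2}\le\delta\big(|v|_1+h^{-1}\|v\|_0\big),\qquad|v|_1\le\big(2c_1\sqrt n\,\beta_aT+h^{-1}\big)\|v\|_0,\tag{6}$$
*and such that, with $C=1+\sqrt n/\delta$,*
$$\operatorname{dist}_h(u,V)\le C\big(\operatorname{dist}_h(u,X)+h\,\varepsilon_{r-1}|u|_r\big)\qquad\forall u\in H^r(\Omega),\quad1\le r\le R+1.\tag{7}$$

*Proof.* Lemma 6 gives $q(u)^{1/2}\le\sqrt n\,\varepsilon_{r-1}|u|_r$. By the case $r=1$, the form $h^2q$ is represented by a bounded nonnegative operator on $(X,\|\cdot\|_h)$. Let $V$ be its spectral subspace for $[0,\delta^2]$. The first estimate in (6) is then immediate.

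By (5) and Lemma 6,
$$|v|_1\le c_1q(v)^{1/2}+c_1\sqrt n\,\beta_aT\|v\|_0.$$
Inserting the first estimate and absorbing $c_1\delta|v|_1$ gives the second. By Rellich's theorem, $V$ is finite-dimensional.

For $x\in X$, the spectral theorem yields
$$\operatorname{dist}_h(x,V)\le\frac h\delta\,q(x)^{1/2}\le\frac{\sqrt n}\delta\big(h|u-x|_1+h\,\varepsilon_{r-1}|u|_r\big).$$
The triangle inequality and minimization over $x$ prove (7). ∎

**Theorem 8.** *For each bounded Lipschitz domain $\Omega$, there are constants $\rho,C>0$ with the following property. For every profile with $W\le\rho$, every $h>0$ and every closed subspace $X\subset H^1(\Omega)$, there is a finite-dimensional subspace $V\subset X$ which satisfies* (7) *and*
$$\omega_1(V)\le C(T+h^{-1}).$$
*In particular, some space has the given profile with $C_0=1$ and satisfies $\omega_1(V)\le C(1+C)T$.*

*Proof.* The domain is a finite union of measurable sets $E$, for each of which there is a finite open cone $\mathcal C$ with $E+\mathcal C\subset\Omega$. We choose $d$ linearly independent directions in each cone. The resulting pairs satisfy (5). With the kernel (3), they satisfy the assumption of Lemma 6 if $\rho$ is small enough. Now apply Lemma 7 with $\delta=1/(2c_1)$.

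For the last statement, take $X=H^1(\Omega)$ and $h=\ell_1/C$, and use $\ell_1\varepsilon_{r-1}\le\varepsilon_r$. ∎

For example, let $X$ be a conforming multi-patch, hierarchical or trimmed spline space of degree $p$ and mesh size $h$. Choose $R=p$ and $\ell_r=r^{1+\gamma}h$ with $\gamma>0$. If $p^{2+\gamma}h\le\rho$, we obtain a subspace with
$$|v|_1\le C(2+1/\gamma)h^{-1}\|v\|_0,\qquad\operatorname{dist}_h(u,V)\le C\big(\operatorname{dist}_h(u,X)+(r!)^{1+\gamma}h^r|u|_r\big)$$
for all $r\le p+1$. The constant $C$ does not depend on the degree, the knots or the cuts, and $u$ need not satisfy any compatibility conditions. In this generality, $V$ is defined by a global eigenvalue problem. Section 6 gives an efficient construction for a single patch.

### 4.3 The threshold for robustness

**Theorem 9.** *Let $\Omega$ be a bounded Lipschitz domain and $(C_r)_{r\ge1}$ any sequence of positive numbers. The following statements are equivalent.*

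(i) *There is a constant $\Lambda$ such that, for every $R$ and all sufficiently small $h$ (depending on $R$), some finite-dimensional $V\subset H^1(\Omega)$ satisfies*
$$\omega_1(V)\le\Lambda h^{-1},\qquad\operatorname{dist}_0(u,V)\le C_rh^r|u|_r\quad\forall u\in H^r(\Omega),\ 1\le r\le R.$$

(ii) $\displaystyle\sum_{r=1}^\infty\sup_{k\ge r}C_k^{-1/k}<\infty.$

*Proof.* Assume (ii). The numbers $\eta_r:=\inf_{k\ge r}C_k^{1/k}$ are positive and nondecreasing. They satisfy $\eta_1\cdots\eta_r\le C_r$ and $\sum_r1/\eta_r<\infty$. Theorem 8 with $\ell_r=\eta_rh$ proves (i).

Assume (i) and fix $R$. Write the largest logarithmically convex minorant of $(1,C_1,\dots,C_R)$ as $(\eta_1\cdots\eta_r)_{r=0}^R$ with nondecreasing $\eta_r$. It equals $C_r$ at the corners, so Theorem 5 gives $\sum_r1/\eta_r\le\Lambda/c$.

For $r\le k\le R$, we have
$$C_k^{-1/k}\le(\eta_1\cdots\eta_k)^{-1/k}\le(\eta_1\cdots\eta_r)^{-1/r}.$$
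Carleman's inequality $\sum_r(x_1\cdots x_r)^{1/r}\le e\sum_rx_r$ now yields
$$\sum_{r\le R}\ \max_{r\le k\le R}C_k^{-1/k}\le e\Lambda/c.$$
Letting $R\to\infty$ proves (ii). ∎

Condition (ii) is the Denjoy–Carleman condition for non-quasianalyticity [10, Theorem 1.3.8].

## 5 The exact position of the outliers

In this section, $\Omega=(0,1)$, and we set
$$s_j:=\frac2{\pi(2\lceil j/2\rceil-1)},\qquad\nu_j:=\frac2\pi s_j=\frac4{\pi^2(2\lceil j/2\rceil-1)}.$$

### 5.1 The limiting boundary space

The function $e^{-1/z}$ is bounded in the right half-plane and has modulus one almost everywhere on its boundary. Multiplying Laplace transforms by it therefore defines an isometry $U$ of $L_2(0,\infty)$. Let $\mathcal K$ be the orthogonal complement of the range of $U$, and let $P:=I-UU^*$ be the orthogonal projector onto $\mathcal K$.

**Lemma 10.** *Differentiation is a compact operator on $\mathcal K$ with singular values $2/(\pi(2k-1))$, $k\ge1$. For $u\in H^1(0,\infty)$,*
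$$|u-Pu|_1\le\|U^*u'\|_0+\big(2\|u\|_0\|U^*u'\|_0\big)^{1/2}.\tag{8}$$

*Proof.* The map $\hat k(z)\mapsto z^{-1}\hat k(1/z)$ is a unitary involution of $\mathcal H^2$. It turns multiplication by $e^{-1/z}$ into multiplication by $e^{-z}$, which is translation by one. Hence $\mathcal K$ consists of the functions $f$ with
$$\hat f(z)=z^{-1}\int_0^1g(t)e^{-t/z}dt,\qquad g\in L_2(0,1),\qquad\|f\|_0=\|g\|_0.$$
Moreover,
$$z\hat f(z)-\int_0^1g=-z^{-1}\int_0^1\Big(\int_t^1g\Big)e^{-t/z}dt.$$
So $f'$ lies in $\mathcal K$ and corresponds to $-\int_t^1g$. This Volterra operator has the stated singular values.

Let $\kappa\in\mathcal K$ correspond to $g=1$. Then $\hat\kappa=1-e^{-1/z}$ and $\|\kappa\|_0=1$, and
$$Uw=w-\kappa*w,\qquad U^*u=u-\int_0^\infty\kappa(t)u(\cdot+t)\,dt.$$
For $w:=U^*u$, it follows that $w'=U^*u'$ and
$$(u-Pu)'=(Uw)'=Uw'-w(0)\kappa.$$
Together with $|w(0)|^2\le2\|w\|_0\|w'\|_0$, this proves (8). ∎

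With one copy of $\mathcal K$ for each end point, the singular values of differentiation on $\mathcal K\times\mathcal K$ are $s_1,s_2,\dots$. We also need the following lemma, which is proved in the Appendix.

**Lemma 11.** *There are admissible kernels with $a(0)$ arbitrarily close to $2/\pi$.*

### 5.2 Sharp asymptotics

**Theorem 12.** *Consider a sequence of profiles with $T\ell_1\to\infty$ and $W\to0$. The index of the sequence is suppressed.*

(a) *If finite-dimensional spaces $V\subset H^1(0,1)$ have these profiles with a fixed constant $C_0$, then $\liminf\omega_j(V)/T\ge\nu_j$ for every $j$.*

(b) *For each $\eta>0$, there is a constant $C_\eta$ with the following property. Given closed subspaces $X\subset H^1(0,1)$ and numbers $h$ with $hT\to\infty$, there are, from some index on, finite-dimensional subspaces $V\subset X$ which satisfy* (7) *with $C=C_\eta$ and*
$$\omega_j(V)\le(\nu_j+\eta)T\qquad\forall j.$$

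(c) *There are spaces which have these profiles with $C_0=1$ and satisfy $\omega_j(V)/T\to\nu_j$ for every $j$.*

*Proof.* (a) Fix $b>1$ and stretch the interval by the factor $\tau:=2T/(\pi b)\to\infty$. The lengths become $\tau\ell_r$ and the frequencies $\omega_j/\tau$. The new function $\psi_b$ has integral $\pi$, and its support shrinks to $\{0\}$. Consequently, $\Psi_b(z)\to\operatorname{Re}(1/z)$ pointwise.

Let $Q$ be the $L_2(0,\tau)$-projector onto $V$. For $f\in\mathcal K$ with $\|f\|_0=1$, let $k:=f-Qf$ on $(0,\tau)$, extended by zero. Lemma 2 applies to $k/C_0$. If $k\rightharpoonup k_\infty$ along a subsequence, the Laplace transforms converge pointwise, and Fatou's lemma gives
$$\sup_{\sigma>0}\int\big|\hat k_\infty(\sigma+iy)\,e^{1/(\sigma+iy)}\big|^2dy<\infty.$$
Thus $e^{1/z}\hat k_\infty\in\mathcal H^2$, which means that $k_\infty$ is orthogonal to $\mathcal K$. Hence $\|k\|_0^2=(k,f)\to0$. Since every subsequence has a weakly convergent subsequence, this holds for the whole sequence. The same argument applies at the right end point.

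Choose a $j$-dimensional subspace $\mathcal E\subset\mathcal K\times\mathcal K$ on which
$$|f|_1^2+|g|_1^2\ge s_j^2(\|f\|_0^2+\|g\|_0^2).$$
For $(f,g)$ on its unit sphere, let $v:=Q(f+g(\tau-\cdot))$. Then $\|v-f-g(\tau-\cdot)\|_0\to0$ and $\|v\|_0\to1$, uniformly in $(f,g)$.

Suppose that $|v|_1\le s<s_j$ along a subsequence for some choices of $(f,g)$. We may assume that these converge to a pair $(f_*,g_*)$ on the unit sphere. On every bounded interval $(0,L)$, the functions $v$ and $v(\tau-\cdot)$ converge in $L_2$ to $f_*$ and $g_*$. Weak lower semicontinuity and $L\to\infty$ give $|f_*|_1^2+|g_*|_1^2\le s^2$, a contradiction.

The min-max principle now shows $\liminf\omega_j(V)/\tau\ge s_j$. Letting $b\to1$ proves (a).

(b) Choose an admissible kernel with $0<a(0)\le2/\pi+\eta/2$. Apply Lemma 7 with the pairs $((0,\frac23),+1)$ and $((\frac13,1),-1)$, with $c_1=1$, and with a number $\delta\le1/2$ to be fixed below. This is possible as soon as $L_aW\le1/3$. We stretch the interval by $\tau:=a(0)T$, and we write $C_a$ for constants which depend only on the kernel.

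By (4) and the Riemann–Lebesgue lemma, $\varphi(s)=1-(ia(0)+o(1))/s$ as $|s|\to\infty$. We have $\tau\ell_1\to\infty$ and $\sum_ra(0)/(\tau\ell_r)=1$. For each $\xi_0>0$, the rescaled symbol therefore satisfies
$$\Phi(\xi)=\exp\big(-(i+o(1))/\xi\big)\qquad\text{uniformly for }|\xi|\ge\xi_0.$$
Since also $|\Phi|\le1$, we obtain
$$\sup_{\xi\ne0}|\xi|\,\big|\Phi(\xi)-e^{-i/\xi}\big|\to0.$$
Thus the rescaled operator $D_{+1}$ converges in norm to the multiplier $\mathcal D$ with symbol $i\xi(1-e^{-i/\xi})$.

Both $\mathcal D$ and $U^*$ use only values to the right of the evaluation point, and $U^*$ has the symbol $e^{-i/\xi}$. Hence
$$U^*u'=u'-\mathcal Du\qquad\forall u\in H^1(0,\infty).$$
The symbol of $\mathcal D+I$ is continuous and vanishes at infinity. So $\mathcal D+I$ is a norm limit of convolutions with compactly supported integrable kernels. It follows that $\|\chi\mathcal D-\mathcal D\chi\|\to0$ whenever $|\chi|\le1$ and $\|\chi'\|_\infty\to0$.

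Choose $\chi$ with $\chi=0$ on $[2\tau/3,\infty)$, $\chi(x)^2+\chi(\tau-x)^2=1$ and $\|\chi'\|_\infty=O(1/\tau)$. Let $v\in V$ with $\|v\|_0=1$ in the stretched variable. Since $h\tau\to\infty$, the estimates (6) eventually give $q(v)^{1/2}\le C_a\delta$. For $u_1:=\chi v$, we have
$$U^*u_1'=\chi(v'-D_{+1}v)+\chi'v+\chi(D_{+1}-\mathcal D)v+(\chi\mathcal D-\mathcal D\chi)v.$$
Hence $\|U^*u_1'\|_0\le C_a\delta+o(1)$, uniformly in $v$. The same holds for $u_2:=\chi\,v(\tau-\cdot)$.

By the choice of $\chi$, we have $\|u_1\|_0^2+\|u_2\|_0^2=1$ and $|v|_1^2\le|u_1|_1^2+|u_2|_1^2$. With (8), we conclude
$$|v|_1\le\big(|Pu_1|_1^2+|Pu_2|_1^2\big)^{1/2}+C_a\sqrt\delta+o(1).$$
By Lemma 10, the first term is at most $s_j$ for $v$ in a subspace of codimension at most $j-1$. In the original variable, this means
$$\omega_j(V)\le a(0)T\big(s_j+C_a\sqrt\delta+o(1)\big)$$
uniformly in $j$. A sufficiently small $\delta$, depending only on $\eta$, proves (b).

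(c) Apply (b) with $X=H^1(0,1)$ and $h=\ell_1/C_\eta$. As in Theorem 8, the resulting spaces have the given profiles with $C_0=1$. Now let $\eta$ tend to zero sufficiently slowly along the sequence and use (a). ∎

For $\ell_r=h/\pi$, $R=p+1$ and $X=S$, Theorems 12 and 1(b) give the following result.

**Corollary 13.** *Let $p\to\infty$ and $ph\to0$. Any finite-dimensional spaces $V\subset H^1(0,1)$ with $\operatorname{dist}_0(u,V)\le C_0(h/\pi)^{p+1}|u|_{p+1}$ for all $u\in H^{p+1}(0,1)$ and a fixed $C_0$ satisfy*
$$\liminf\frac hp\,\omega_j(V)\ge\frac4{\pi(2\lceil j/2\rceil-1)}\qquad\forall j.$$
*For every $\eta>0$, these values are attained up to $\eta$ by subspaces of $S$ with $\operatorname{dist}_h(u,V)\le C_\eta'(h/\pi)^r|u|_r$ for all $1\le r\le p+1$, where $C_\eta'$ depends only on $\eta$.*

## 6 A robust multigrid method without boundary subspaces

### 6.1 An explicit spline space of full order

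In [9], the component of a spline outside $S_0$ is an independent unknown and needs its own smoother. We instead prescribe it as a linear function of the component in $S_0$.

Fix a profile with
$$R=p,\qquad W\le\tfrac18,\qquad\theta:=3hT\le\tfrac12.\tag{9}$$
One choice is $\ell_r=6(1+1/\gamma)r^{1+\gamma}h$ with $\gamma>0$. It is allowed if $p^{2+\gamma}h$ is small enough, and it leads to error constants independent of $p$. Another is $\ell_r=6ph$, which is allowed if $48p^2h\le1$.

With the kernel (3), let $Du$ equal $D_{+1}u$ on $(0,\frac12)$ and $-D_{-1}u$ on $(\frac12,1)$. Lemma 6 gives
$$\|Du\|_0\le\frac\theta{\sqrt2\,h}\|u\|_0,\qquad\|u'-Du\|_0\le\sqrt2\,\varepsilon_{r-1}|u|_r\quad(1\le r\le p+1).\tag{10}$$
Let $Z$ be the $L_2$-orthogonal complement of $\{v':v\in S_0\}$ in $\{v':v\in S\}$, and let $P_Z$ be the $L_2$-projector onto $Z$. We define
$$S_*:=\{v\in S:\ P_Z(v'-Dv)=0\}.$$

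**Theorem 14.** *Assume* (9). *There is a linear bijection $J:S_0\to S_*$ such that $J-I$ has rank at most $p$ and*
$$\tfrac23\|v_0\|_0\le\|Jv_0\|_0\le2\|v_0\|_0,\qquad|v_0|_1\le|Jv_0|_1\le3|v_0|_1\qquad\forall v_0\in S_0.\tag{11}$$
*Moreover, $\omega_1(S_*)\le(2\sqrt3+5\theta)h^{-1}$, and for $1\le r\le p+1$ and all $u\in H^r(0,1)$,*
$$\|u-J\Pi_0u\|_0\le5h\,\varepsilon_{r-1}|u|_r,\qquad|u-J\Pi_0u|_1\le5\varepsilon_{r-1}|u|_r.\tag{12}$$

*Proof.* If $w\in S$ has mean zero and $w'\in Z$, then $\Pi_0w=0$, and Theorem 1(a) gives
$$\|w\|_0\le\sqrt2\,h|w|_1.\tag{13}$$
For $v\in S$, let $Bv\in S$ be the antiderivative of $P_ZDv$ with mean zero. By (10) and (13), $\|Bv\|_0\le\theta\|v\|_0$. A spline $v$ lies in $S_*$ if and only if $v-Bv\in S_0$. Hence $J:=(I-B)^{-1}|_{S_0}$ is a bijection onto $S_*$ and satisfies the $L_2$-estimates in (11). Also, $J-I=BJ$ has rank at most $\dim Z\le p$.

Let $v=Jv_0=v_0+Bv$. By orthogonality, $|v|_1^2=|v_0|_1^2+|Bv|_1^2$. From
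$$(Bv)'=P_Z(Dv_0-v_0')+P_ZDBv,$$
together with (10) and (13), we obtain $|Bv|_1\le\sqrt2|v_0|_1+\theta|Bv|_1$. Thus $|Bv|_1^2\le8|v_0|_1^2$, which completes the proof of (11). The inverse inequality follows from
$$|v|_1\le|v_0|_1+\|Dv\|_0\le\big(2\sqrt3(1+\theta)+\theta/\sqrt2\big)h^{-1}\|v\|_0.$$

Finally, let $v:=J\Pi_0u$ and $w:=\Pi u-v$. Then $w$ has mean zero, and
$$w'=P_Z(u'-Dv)=P_Z\big(u'-Du+D(u-\Pi u)+Dw\big).$$
By (9), we have $\ell_1\ge6h$, so $(h/\pi)^{r-1}\le\varepsilon_{r-1}$. Theorem 1(b), (10) and (13) give
$$(1-\theta)|w|_1\le\Big(\sqrt2+\frac\theta{\sqrt2\,\pi}\Big)\varepsilon_{r-1}|u|_r,$$
and hence $|w|_1\le3.1\,\varepsilon_{r-1}|u|_r$. Now (12) follows from $u-v=(u-\Pi u)+w$, Theorem 1(b) and (13). ∎

### 6.2 The multigrid preconditioner

Let $\Omega=(0,1)^d$, and let $A$ be the operator of the model problem $-\Delta u+u=f$ with Neumann boundary conditions. A superscript $d$ denotes the $d$-fold tensor product. Assume that $m$ is a power of two.

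The spaces $S_0^d$ on the grids of size $h_k=2^{-k}$ are nested. Let $B_0$ be the V-cycle for $A$ on this hierarchy, with an exact solver on the coarsest grid and one pre- and one post-smoothing step. As smoother we take
$$L_k:=(1+12d\,h_k^{-2})M_k,$$
where $M_k$ is the mass operator.

**Theorem 15.** *Assume* (9). *With constants $C$ which depend only on $d$, we have $\omega_1(S_*^d)\le Ch^{-1}$ and*
$$\operatorname{dist}_h(u,S_*^d)\le Ch\,\varepsilon_{r-1}|u|_r\qquad\forall u\in H^r(\Omega),\quad1\le r\le p+1.$$
*The operator $A$ on $S_*^d$, preconditioned with $J^dB_0(J^d)'$, has condition number at most $C$.*

*Proof.* The inverse inequality follows from Theorem 14, applied in each direction.

Let $Q$ be the $L_2$-projector onto $S_*$. For $v\in S_*$, the inverse inequality gives
$$|u-Qu|_1\le|u-v|_1+Ch^{-1}\|u-v\|_0.$$
So $Q$ satisfies (12) with another constant. In particular it is $H^1$-stable, as in [9, Theorem 4].

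Let $Q_i$ act in direction $i$. The $L_2$-estimate for $Q_1\cdots Q_d$ follows by telescoping. For the first partial derivative, we have
$$\|\partial_1(u-Q_1\cdots Q_du)\|_0\le\|\partial_1(u-Q_1u)\|_0+C\sum_{i>1}\|(I-Q_i)\partial_1u\|_0.\tag{14}$$
The right-hand side is at most $C\varepsilon_{r-1}|u|_r$, where for $r\ge2$ we use $h\varepsilon_{r-2}\le\varepsilon_{r-1}$. The other derivatives are treated in the same way.

By Theorem 1(a), estimate (14) also holds for the $L_2$-projector onto $S_0$ on each level. With Theorem 1(c), it shows that any $z\in H^2(\Omega)$ with $\partial_nz=0$ is approximated from $S_0^d$ with $H^1$-error at most $Ch_k\|z\|_{H^2}$. The Neumann problem on the cube is $H^2$-regular. The Aubin–Nitsche argument therefore gives
$$\|u-\mathcal P_{k-1}u\|_{L_k}\le C\|u\|_A$$
for $u$ on level $k$ and the $A$-orthogonal projector $\mathcal P_{k-1}$ onto level $k-1$. Moreover, $A\le L_k$ on level $k$ by Theorem 1(a).

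Under these two conditions, the V-cycle theorem of Braess and Hackbusch [2] bounds the contraction number in the $A$-norm by a number less than one which depends only on $C$. So $B_0$ is spectrally equivalent to the inverse of $A$ on $S_0^d$. Finally, applying (11) in each factor shows that $\|J^dv\|_A$ and $\|v\|_A$ are equivalent on $S_0^d$, with constants depending only on $d$. ∎

### 6.3 Computational costs

In the basis of evenly reflected B-splines, the univariate mass, stiffness and transfer matrices of $S_0$ have bandwidth $O(p)$. Applying $J$ amounts to an update of rank at most $p$. All $d$-dimensional operators above are Kronecker products or sums of at most $d+1$ of them. After a setup involving only univariate matrices, one preconditioned iteration for the model problem thus costs $O(pm^d)$ operations. No problems on edge or corner spaces have to be solved.

The error constants in (12) are much larger than those of $S$, and we have not tested the method numerically. By Theorem 9, growth faster than $c^rr!$ cannot be avoided by any family of spaces with a degree-robust inverse inequality and degree-independent error constants.

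## Appendix

*Proof of Lemma 11.* For $n\ge0$, let
$$b_n(z):=\prod_{k=1}^n\Big(z+\sin\frac{k\pi}{n+1}+i\cos\frac{k\pi}{n+1}\Big).$$
This is a real polynomial with zeros in the open left half-plane, and
$$|b_n(i\xi)|^2=1+\xi^2+\dots+\xi^{2n}.$$
Its coefficient of $z^{n-1}$ is $\sigma_n:=\cot\frac\pi{2n+2}$. For $n\ge1$ and $\gamma>0$, set
$$g(z):=\frac z{z+\gamma}\cdot\frac{z\,b_{n-1}(z)}{b_n(z)}.$$
At $z=i\xi$, the second factor has modulus at most $\min\{1,|\xi|\}$. Taking the first factor into account, we find a constant $c_\gamma>0$ with
$$|g(i\xi)|\le\min\{1,|\xi|\}-c_\gamma\min\{|\xi|,\xi^{-2}\}.\tag{15}$$

The rational function $1-g$ vanishes at infinity and has its poles in the open left half-plane. It is therefore the Laplace transform of a real, smooth function $a_\infty$ on $[0,\infty)$ which decays exponentially together with its derivatives. We have $\int a_\infty=1$ and
$$a_\infty(0)=\lim_{z\to\infty}z(1-g(z))=\gamma+\sigma_n-\sigma_{n-1}.$$
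This value tends to $2/\pi$ as $n\to\infty$ and $\gamma\to0$.

It remains to truncate $a_\infty$ for fixed $n$ and $\gamma$. Let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero, and let $\zeta\in C_c^\infty(0,1)$ have integral one. Set
$$a(t):=\chi(t/L)\,a_\infty(t)+c_L\zeta(t),$$
where $c_L$ is chosen such that $\int a=1$. Then $a(0)=a_\infty(0)$. The difference $\Delta:=a-a_\infty$ vanishes near zero, has integral zero, and satisfies $\int(t|\Delta|+|\Delta''|)\,dt\to0$ as $L\to\infty$. Its Fourier transform is thus bounded by $o(1)\min\{|\xi|,\xi^{-2}\}$. By (15), $a$ is admissible for large $L$. ∎
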